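\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\own}{\mathit{own}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\nop}{\mathsf{nop}}
\newcommand{\br}[1]{{\vert_{#1}}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\mk}{{\triangleright}}

\title[The Cost of Nesting for Ordered Multi-Pushdown Automata]{The Cost of Nesting in Model-Checking of\\ Ordered Multi-Pushdown Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the cost of model-checking ordered multi-pushdown automata depends on the number of stacks and on the nesting depth of path quantifiers. Fix $1\le k\le n$, and let $\exp_k$ denote a tower of $k$ exponentials. First, we show that for an automaton of size $m$ with $n$ stacks, the configurations satisfying a fixed CTL$^*$ formula of depth $k$ are accepted by a finite automaton of size $\exp_k(O(m^{2^{n-k}}))$. This is optimal in the worst case, already for a formula whose only temporal operator is $EF$. Then, we prove that the same expression bounds the deterministic time needed to check a fixed formula of depth $k+1$, with a matching unconditional lower bound for a CTL formula. When the number of stacks is part of the input, model-checking at any fixed depth $d\ge2$ is $(d+1)$-EXPTIME-complete. In that setting the doubly exponential bounds of Atig for linear-time properties therefore do not extend: checking $AG(p\to EF\,q)$ is 3-EXPTIME-complete, and the set of configurations satisfying an invariant may need a triply exponential automaton.
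\end{abstract}

\maketitle

\section*{Introduction}

A concurrent program with recursive threads has one call stack per thread, and two unrestricted stacks already simulate a Turing machine. Ordered multi-pushdown automata (OMPA) \cite{BCCC96} recover decidability by ordering the stacks and letting only the first non-empty one be popped. Their emptiness problem is complete for doubly exponential time \cite{ABH08}.

In \cite{Ati12}, Atig proves that linear-time properties cost no more than emptiness. Given an OMPA $\m M$ with $n$ stacks and a fixed $\omega$-regular property, he builds in time $|\m M|^{2^{O(n)}}$ a finite automaton for the configurations that \emph{violate} the property. The configurations that \emph{satisfy} it are obtained by complementation. He closes by asking whether the approach extends to global model-checking of CTL and CTL$^*$.

It is now known that branching time is decidable for OMPA, since parity games on $n$ ordered stacks are $n$-EXPTIME-complete \cite{MW20}. There are thus two very different regimes. For linear time, each additional stack raises the cost to a constant power. For games, each additional stack costs an exponential. Usual specifications lie in between: they nest two or three path quantifiers, and neither result gives their complexity.

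In this paper, we determine the whole range between the two regimes. The \emph{depth} of a formula is the maximal number of nested path quantifiers in it. We prove the following results.

\begin{enumerate}
\item \emph{Global model-checking} (Theorem~\ref{thm:size}). Fix $1\le k\le n$. On OMPA with $n$ stacks, the worst-case size of a finite automaton for the configurations satisfying a fixed CTL$^*$ formula of depth $k$ is
\[
\exp_k\big(\Theta(|\m M|^{2^{n-k}})\big).
\]
The upper bound holds for every such formula, and the lower bound for one that uses only $EF$. So each further level of nesting adds one exponential and uses up one stack, and each stack left over doubles the exponent at the top of the tower.

\item \emph{Time} (Theorem~\ref{thm:time}). For the same $k$ and $n$, this expression is also the worst-case deterministic time needed to check a fixed formula of depth $k+1$ at an initial configuration. The lower bound holds for a CTL formula and rests on no complexity assumption.

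\item \emph{Complexity classes} (Theorem~\ref{thm:classes}). At any fixed depth $d\ge2$, model-checking is complete for the following classes.
\[
\begin{array}{l|c|c}
 & n\text{ stacks, }n\text{ fixed} & \text{number of stacks in the input}\\ \hline
\text{CTL} & \min(d-1,n)\text{-EXPTIME} & (d+1)\text{-EXPTIME}\\
\text{CTL}^* & \min(d,n+1)\text{-EXPTIME} & (d+1)\text{-EXPTIME}
\end{array}
\]
In the last column, one fixed formula using only $EF$ is already hard.
\end{enumerate}

Two special cases mark the limits of \cite{Ati12} when the number of stacks is not fixed. The final complementation necessarily costs a third exponential, even for an invariant (Corollary~\ref{cor:ltl}). Moreover, no algorithm checks the recoverability property $AG(p\to EF\,q)$ in doubly exponential time, whatever representation of configurations it uses.

For the upper bounds, we summarize each stack by a \emph{colour} from a finite set, and we refine the colours once per level of nesting. The point is that the number of bits added to the colour of stack $i$ depends on the old colours of the stacks \emph{after} $i$, and not on those of stack $i$ itself. An exponential therefore moves forward by one stack at each level. For the lower bounds, we show that $r$ stacks suffice to count exactly to $b^{2^{r-1}}-1$ with an automaton of size linear in $b$ and polynomial in $r$. One more stack and one more quantifier then exponentiate any such count. Neither construction wastes a stack, which is why the bounds meet.

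\medskip\noindent
{\bf Related works:}
For one stack, CTL model-checking is EXPTIME-complete \cite{Wal00}, even for a fixed formula, and CTL$^*$ model-checking is 2-EXPTIME-complete \cite{Boz07}. Hague and To \cite{HT10} study these logics on higher-order pushdown systems.

Three works on several stacks are closest to ours. Atig, Bouajjani, Narayan Kumar and Saivasan \cite{ABKS12} prove a non-elementary lower bound for the $\{EF,EX\}$ fragment on context-bounded systems. Their formulas grow with the context bound, and the height of their tower is some linear function of that bound. Clemente, Parys, Salvati and Walukiewicz \cite{CPSW15} show that alternating reachability for $n$ ordered stacks preserves recognizability and is in $n$-EXPTIME. Meyer and van der Wall \cite{MW20} prove the result on parity games quoted above. We therefore claim no novelty for decidability, or for the upper bounds at unrestricted depth. Hardness for games, on the other hand, does not imply hardness for CTL$^*$, which cannot express alternating reachability. To our knowledge, the dependence on the depth, the exponents $2^{n-k}$ and the matching lower bounds for $n\ge 2$ are new. Richer linear-time logics for multi-stack systems are treated in \cite{BD12,BKM17}.

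We use several known ideas. The product in Lemma~\ref{lem:remove} adapts the one in \cite[Section~5]{Ati12} to B\"uchi conditions and to tests on stack contents. Evaluating CTL$^*$ from the inside out, with states of finite automata stored on the stack, follows \cite{EKS03}. Describing a long word by its possible errors and reusing it as a yardstick is due to Meyer and Stockmeyer \cite{MS72,Sto74}; see also \cite{CW07,ABKS12}. Distributing a word over several stacks repeatedly underlies the lower bounds of \cite{LMP08,ABH08}. The traversal of an alternating computation on a stack is as in \cite{Wal00,Boz07}.

\section{Preliminaries}

This section fixes our notation and recalls one fact about alternating machines.

\medskip\noindent
{\bf Integers and words:}
We write $[i,j]$ for $\{i,\dots,j\}$. We put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The empty word is $\epsilon$. For a word $u$, its length is $|u|$, its $i$-th letter is $u(i)$, and its mirror image is $u^R$. Finite automata are nondeterministic and may have $\epsilon$-transitions. Their size counts states, letters and transitions.

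\medskip\noindent
{\bf Complexity classes:}
The class $k$-EXPTIME contains the problems solved by a deterministic Turing machine in time $\exp_k(P(t))$ on inputs of length $t$, for some polynomial $P$. Hardness refers to polynomial-time many-one reductions.

\medskip\noindent
{\bf Alternating machines:}
Our alternating Turing machines have one tape. Each state is existential, universal or accepting, and the initial state is not accepting. Every configuration $u$ has two successors $\nxt_0(u)$ and $\nxt_1(u)$, possibly equal. The \emph{successful} configurations form the least set containing the accepting ones, the existential ones with a successful successor, and the universal ones whose two successors are successful. An input is accepted if its initial configuration is successful. For space-constructible $S(t)\ge t$, every language decided in deterministic time $2^{O(S(t))}$ is accepted by such a machine in space $O(S(t))$ \cite{CKS81}.

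\section{Ordered multi-pushdown automata}

We recall the model and its symbolic representation, and then define the problems that we study.

\subsection{The model}

We omit the input alphabet and leave the bottom-of-stack symbol implicit.

\begin{defi}[Ordered multi-pushdown automata]
An \emph{$n$-OMPA} is a tuple $\m M=(n,Q,\Gamma,\Delta,\Lambda)$, where $Q$ is a finite set of states, $\Gamma$ is a finite stack alphabet, and $\Lambda$ labels each state with a set of atomic propositions. The set $\Delta$ consists of transitions $(q,i,\gamma,q',\alpha_1,\dots,\alpha_n)$ with $q,q'\in Q$, $i\in[1,n+1]$, $\gamma\in\Gamma\cup\{\epsilon\}$, and $\alpha_j\in\Gamma^*$ of length at most two. If $i=n+1$, then $\gamma=\epsilon$. The size of $\m M$ is $|\m M|=n+|Q|+|\Gamma|+|\Delta|$.
\end{defi}

A configuration is a tuple $(q,w_1,\dots,w_n)\in Q\times(\Gamma^*)^n$, with the top of each stack on the left. The transition above is enabled in state $q$ if $w_1=\dots=w_{i-1}=\epsilon$ and, when $\gamma\neq\epsilon$, the word $w_i$ starts with $\gamma$. It pops $\gamma$ from stack $i$, pushes $\alpha_j$ on stack $j$ for every $j$, and moves to $q'$. In \cite{Ati12}, a stack that is tested for emptiness receives at most one symbol. Our lower-bound constructions respect this, as they can push one symbol at a time.

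An \emph{$\m M$-automaton} is a finite automaton over $\Gamma\cup\{\bot\}$ whose states include $Q$. It accepts the configuration $(q,w_1,\dots,w_n)$ if it accepts the word $w_1\bot\cdots w_n\bot$ from $q$.

We need one algorithmic result about OMPA.

\begin{thm}[{\cite[Theorem~6.2]{Ati12}}]\label{thm:atig}
Given an $n$-OMPA $\m M$, a state $q$ and a set $F$ of states, one can decide in time $|\m M|^{2^{O(n)}}$ whether some infinite run from $(q,\epsilon,\dots,\epsilon)$ visits $F$ infinitely often.
\end{thm}

The cited theorem is stated for a normal form. The question reduces to that form in polynomial time, by adding bottom markers and splitting each transition into a finite path.

\subsection{Branching-time properties}

We use CTL$^*$ and its fragment CTL with their usual semantics. In particular, $E\psi$ holds at a configuration if some infinite run from it satisfies $\psi$, and $A$ abbreviates $\neg E\neg$. Propositions have depth $0$, a path quantifier increases the depth by one, and all other operators take the maximum of the depths of their arguments.

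Let $\Sat_{\m M}(\varphi)$ be the set of configurations of $\m M$ satisfying the state formula $\varphi$. \emph{Global model-checking} asks for an $\m M$-automaton accepting $\Sat_{\m M}(\varphi)$. \emph{Model-checking} asks whether $(q,\epsilon,\dots,\epsilon)\in\Sat_{\m M}(\varphi)$ for a given state $q$.

For each subformula $E\psi$ of $\varphi$, we view $\psi$ as an LTL formula over its maximal state subformulas and translate it into a B\"uchi automaton $\m B_\psi$ \cite{VW86}. Let $\|\varphi\|$ be $|\varphi|$ plus the total size of these automata. Then $\|\varphi\|=2^{O(|\varphi|)}$ in general, and $\|\varphi\|=O(|\varphi|)$ for CTL.

Our lower bounds are built on the formulas
\[
\varphi_0=\mathit{true},\qquad \varphi_k=\neg EF\,(p_k\wedge\varphi_{k-1}),
\]
where $p_1,p_2,\dots$ are distinct propositions. The formula $\varphi_k$ has depth $k$. Up to equivalence, $\varphi_1$ is the invariant $AG\,\neg p_1$ and $\varphi_2$ is $AG(p_2\to EF\,p_1)$.

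\section{Computing the configurations that satisfy a formula}

The goal of this section is the following bound, from which all our upper bounds follow.

\begin{thm}\label{thm:upper}
There is a constant $c$ with the following property. Let $\m M$ be an $n$-OMPA, $\varphi$ a CTL$^*$ formula, and $k\ge1$. Put
\[
h=\min(k,n),\qquad T=\exp_h\Big(2^{cn}\,\big(6\,|\m M|\,\|\varphi\|\big)^{2^{n-h}}\Big).
\]
\begin{enumerate}
\item If $\varphi$ has depth $k$, an $\m M$-automaton for $\Sat_{\m M}(\varphi)$ can be constructed in time $O(T)$.
\item If $\varphi$ has depth $k+1$, the model-checking problem can be solved in time $O(T)$.
\end{enumerate}
\end{thm}

The proof has three steps. We first introduce automata that can test finite summaries of their stacks, which will encode the truth values of inner subformulas. We then show how to remove the last stack of such an automaton. Finally, we iterate over the stacks and the levels of the formula, and count.

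\subsection{Colourings and guarded automata}

\begin{defi}[Colourings]
A \emph{colouring} $\tau$ gives, for every $i\in[1,n]$, a finite set $D_i$ of colours, a colour $o_i\in D_i$, and a map $(\gamma,d)\mapsto\gamma\cdot d$ from $\Gamma\times D_i$ to $D_i\setminus\{o_i\}$. We put $\epsilon\cdot d=d$ and $(\gamma u)\cdot d=\gamma\cdot(u\cdot d)$. The colour of a content $w$ of stack $i$ is $\tau_i(w)=w\cdot o_i$.
\end{defi}

Only the empty stack has colour $o_i$. A set of configurations is \emph{$\tau$-definable} if membership depends only on the state and on the colours of the $n$ stacks. We represent such a set by a table.

\begin{defi}[Guarded automata]
A \emph{guarded automaton} $\m G$ over $\tau$ has a finite set $S$ of states, a set $F\subseteq S$, and a finite set of transitions. A transition has a source, a target and a \emph{guard} $\bar d\in D_1\times\dots\times D_n$, and it is enabled only if the stacks have the colours $\bar d$. It may pop a specified symbol from one stack, provided that all earlier stacks are empty, and it then pushes at most two symbols on each stack. We require a \emph{sink}: a state $\top\in F$ that has, for every guard, a loop leaving the stacks unchanged.
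\end{defi}

The size $|\m G|$ is defined as for OMPA. A run is \emph{accepting} if it visits $F$ infinitely often, and $W(\m G)$ is the set of configurations that have an accepting run. We allow $n=0$, in which case $\m G$ is a finite graph.

A guarded automaton is simulated step by step by an ordinary OMPA of size polynomial in $|\m G|\prod_i|D_i|$. This OMPA keeps the current colours in its state, and stores with each stack symbol the colour of the content below it.

\subsection{Removing the last stack}

Let $\m G$ be a guarded automaton with $n\ge1$ stacks. We write $\langle s,w\rangle$ for the configuration $(s,\epsilon,\dots,\epsilon,w)$, and we put
\[
\sigma(w)=\{s\in S\mid \langle s,w\rangle\in W(\m G)\}.
\]
Note that $\top\in\sigma(w)$ for every $w$. For $R\subseteq S\times S$ and $X\subseteq S$, let $R[X]$ be the set of all $s$ such that $(s,t)\in R$ for some $t\in X$.

The next lemma says that the other stacks need to remember only one element of $\sigma(w_n)$, and not the whole set.

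\begin{lem}\label{lem:remove}
\leavevmode
\begin{enumerate}
\item There are relations $R_{\gamma,d}\subseteq S\times S$, for $\gamma\in\Gamma$ and $d\in D_n$, such that $\sigma(\gamma w)=R_{\gamma,\tau_n(w)}[\sigma(w)]$ for all $w$.
\item There is a guarded automaton $\m G'$ with $n-1$ stacks, over the first $n-1$ components of $\tau$ and with state set $S\times D_n\times S$, such that for all $s\in S$, $\bar w\in(\Gamma^*)^{n-1}$ and $w\in\Gamma^*$,
\[
(s,\bar w,w)\in W(\m G)\iff \big((s,\tau_n(w),t),\bar w\big)\in W(\m G')\ \text{ for some }t\in\sigma(w).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\m G_d$ behave as $\m G$, except that a content $u$ of the last stack is given the colour $u\cdot d$. If $\tau_n(w)=d$, then placing $w$ under the last stack turns the runs of $\m G_d$ into exactly those runs of $\m G$ that pop no letter of this occurrence of $w$. Let $(s,t)\in R_{\gamma,d}$ if
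\begin{itemize}
\item $\m G_d$ has a run from $\langle s,\gamma\rangle$ to $\langle t,\epsilon\rangle$, or
\item $t=\top$ and $\m G_d$ has an accepting run from $\langle s,\gamma\rangle$.
\end{itemize}
Let $d=\tau_n(w)$. If $(s,t)\in R_{\gamma,d}$ and $t\in\sigma(w)$, either case gives an accepting run from $\langle s,\gamma w\rangle$. Conversely, take an accepting run from $\langle s,\gamma w\rangle$. If it pops no letter of $w$, then $(s,\top)\in R_{\gamma,d}$. Otherwise, by the ordering constraint, the first such pop happens in a configuration $\langle t,w\rangle$. Then $(s,t)\in R_{\gamma,d}$ and $t\in\sigma(w)$.

\medskip
(2) We extend the relations to words. The relation $R_{\epsilon,d}$ is the identity, and $(s,t)\in R_{\gamma u,d}$ if $(s,t')\in R_{\gamma,u\cdot d}$ and $(t',t)\in R_{u,d}$ for some $t'$. We always have $(\top,\top)\in R_{u,d}$, and part (1) gives
\begin{equation}\label{eq:sigma}
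\sigma(uw)=R_{u,\tau_n(w)}[\sigma(w)].
\end{equation}

The accepting states of $\m G'$ are those in $F\times D_n\times S$, and its sink is $(\top,o_n,\top)$. It has two kinds of transitions.
\begin{itemize}
\item \emph{Simulating transitions.} Take a transition of $\m G$ from $s$ to $s'$ with guard $(d_1,\dots,d_n)$ that does not pop stack $n$ and pushes $\alpha$ on it. For each $(t',t)\in R_{\alpha,d_n}$, there is a transition from $(s,d_n,t)$ to $(s',\alpha\cdot d_n,t')$. Its guard is $(d_1,\dots,d_{n-1})$, and it has the same effect on the first $n-1$ stacks.
\item \emph{Exit transitions.} From every state $(s,d,s)$ there is a transition to the sink, with guard $(o_1,\dots,o_{n-1})$ and no effect on the stacks.
\end{itemize}
The loops required at the sink are among the simulating transitions.

Let $d=\tau_n(w)$. Induction on the length of runs gives the following correspondence. The automaton $\m G'$ can go from $((s,d,t),\bar w)$ to $((s',d',t'),\bar w')$ by simulating transitions if and only if, for some $u$, the automaton $\m G$ can go from $(s,\bar w,w)$ to $(s',\bar w',uw)$ without popping stack $n$, with $d'=u\cdot d$ and $(t',t)\in R_{u,d}$.

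\smallskip\noindent
$(\Rightarrow)$ Take an accepting run of $\m G$ from $(s,\bar w,w)$. If it never pops stack $n$, then $\m G'$ can copy it with third component $\top$ throughout. Otherwise, just before the first such pop, it is in a configuration $\langle s',uw\rangle$ with $s'\in\sigma(uw)$. By \eqref{eq:sigma} there is $t\in\sigma(w)$ with $(s',t)\in R_{u,d}$. From $((s,d,t),\bar w)$, the automaton $\m G'$ then reaches the state $(s',u\cdot d,s')$ with empty stacks, and it exits to the sink.

\smallskip\noindent
$(\Leftarrow)$ Take $t\in\sigma(w)$ and an accepting run of $\m G'$ from $((s,d,t),\bar w)$. If it uses only simulating transitions, the underlying transitions of $\m G$ form an accepting run from $(s,\bar w,w)$. Otherwise, its part before the first exit transition yields a run of $\m G$ to some $\langle s',uw\rangle$ with $(s',t)\in R_{u,d}$. By \eqref{eq:sigma}, this configuration is in $W(\m G)$.
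\end{proof}

Removing all the stacks in turn gives a new colouring.

\begin{lem}\label{lem:refine}
Let $\m G$ be a guarded automaton over $\tau$ with $n\ge1$ stacks and state set $S$. Put $\nu_n=|S|$ and $\nu_{i-1}=\nu_i^2\,|D_i|$. There is a colouring $\tau'$ with $|D'_i|=|D_i|\,2^{\nu_i}$ such that $W(\m G)$ and all $\tau$-definable sets are $\tau'$-definable. The colouring and the table of $W(\m G)$ can be computed in time $Z^{2^{O(n)}}$, where $Z=|\m G|\prod_i|D_i'|$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:remove} repeatedly to obtain $\m G^{n}=\m G,\m G^{n-1},\dots,\m G^{0}$. The automaton $\m G^i$ has $i$ stacks and a state set $S_i$ of size $\nu_i$. For $i\ge1$, let $\sigma_i$ and $R^i_{\gamma,d}$ be the map and the relations associated with $\m G^i$. We define
\[
D_i'=D_i\times2^{S_i},\qquad o_i'=(o_i,\sigma_i(\epsilon)),\qquad \gamma\cdot(d,X)=(\gamma\cdot d,\,R^i_{\gamma,d}[X]).
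\]
By Lemma~\ref{lem:remove}(1), we have $\tau_i'(w)=(\tau_i(w),\sigma_i(w))$. By Lemma~\ref{lem:remove}(2), a configuration $(s_n,w_1,\dots,w_n)$ is in $W(\m G)$ if and only if there are $t_i\in\sigma_i(w_i)$ such that the recursion $s_{i-1}=(s_i,\tau_i(w_i),t_i)$ ends with $s_0\in W(\m G^0)$. This depends only on $s_n$ and on the new colours.

It remains to bound the time. A transition of $\m G^i$ is determined by two states, a guard, and a stack effect inherited from $\m G$. So $\m G^i$ has size $Z^{O(1)}$, and so has the OMPA that simulates it. The automaton $\m G^i_d$ is simulated by starting this OMPA with $d$ as the colour of its last stack. Each membership question for $\sigma_i(\epsilon)$ or $R^i_{\gamma,d}$ is then answered by at most two calls to Theorem~\ref{thm:atig}. Indeed, an initial transition can push $\gamma$, and reaching $\langle t,\epsilon\rangle$ can be signalled by an emptiness test that leads to a fresh looping state. There are $Z^{O(1)}$ such questions. Finally, $W(\m G^0)$ is found by a search in a finite graph, and each table entry by trying at most $Z$ tuples $(t_1,\dots,t_n)$.
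\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\leavevmode

\smallskip\noindent
{\bf The construction:}
We build colourings $\tau^0,\dots,\tau^k$ such that every state subformula of depth at most $j$ defines a $\tau^j$-definable set. The colouring $\tau^0$ has two colours per stack, for ``empty'' and ``non-empty''.

Given $\tau^{j-1}$, let $\m H_j$ be the following guarded automaton over $\tau^{j-1}$. Its states are a fresh sink and the pairs $(q,\beta)$, where $q\in Q$ and $\beta$ is a state of $\m B_\psi$ for some subformula $E\psi$ of depth $j$. A pair is accepting if $\beta$ is. Take a transition of $\m M$ from $q$ to $q'$, and a guard $\bar d$ consistent with its emptiness test. The pair $(q,\bar d)$ determines the truth values of the state subformulas of $\psi$. For each move of $\m B_\psi$ from $\beta$ to $\beta'$ that reads these values, $\m H_j$ has a transition from $(q,\beta)$ to $(q',\beta')$ with guard $\bar d$ and the same effect on the stacks.

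A configuration $(q,\bar w)$ satisfies $E\psi$ if and only if $((q,\beta_0),\bar w)\in W(\m H_j)$ for an initial state $\beta_0$ of $\m B_\psi$. So Lemma~\ref{lem:refine}, applied to $\m H_j$, provides $\tau^j$.

For statement (1), we turn the table of $\Sat_{\m M}(\varphi)$ into an $\m M$-automaton that guesses and verifies the $\tau^k$-colours. Besides $Q$, its states are the sequences $(d_i,\dots,d_n)$ for $i\in[1,n+1]$, and the empty sequence is final. It moves by $\epsilon$ from $q$ to $\bar d$ when $(q,\bar d)$ is in the table. It reads $\gamma$ from $(\gamma\cdot d,d_{i+1},\dots,d_n)$ to $(d,d_{i+1},\dots,d_n)$. It reads $\bot$ from $(o_i,d_{i+1},\dots,d_n)$ to $(d_{i+1},\dots,d_n)$.

For statement (2), we build $\m H_{k+1}$ but not $\tau^{k+1}$. We only need to know which configurations with empty stacks are in $W(\m H_{k+1})$, and Theorem~\ref{thm:atig} decides this.

\medskip\noindent
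{\bf Counting the colours:}
Let $m_j$ be the number of states of $\m H_j$, and let $m=3\,|\m M|\,\|\varphi\|$. Then $1+\sum_{j\le k}m_j\le m$. Let $\delta_j(\ell)$ be the number of colours that $\tau^j$ has for the $\ell$-th stack \emph{counted from the end}, and put $\delta_j(0)=1$. For $\ell\ge1$ we have $\delta_0(\ell)=2$, and Lemma~\ref{lem:refine} gives
\[
\delta_j(\ell)=\delta_{j-1}(\ell)\,2^{\mu_j(\ell)},\qquad\text{where}\quad \mu_j(1)=m_j,\quad \mu_j(\ell+1)=\mu_j(\ell)^2\,\delta_{j-1}(\ell).
\]
So $\delta_j(\ell)$ is non-decreasing in both arguments. With $D=\delta_{j-1}(\ell-1)$, we have $D\mu_j(\ell'+1)\le(D\mu_j(\ell'))^2$ for all $\ell'<\ell$. Hence $\mu_j(\ell)\le(m_jD)^{2^{\ell-1}}$. Summing over the levels, we obtain
\begin{equation}\label{eq:rec}
\log_2\delta_j(\ell)=1+\sum_{j'=1}^{j}\mu_{j'}(\ell)\le\big(m\,\delta_{j-1}(\ell-1)\big)^{2^{\ell-1}}.
\end{equation}
Both arguments decrease on the right-hand side, so the recursion stops after $h=\min(k,n)$ steps.

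Let $x_i=\delta_{k-h+i}(n-h+i)$ for $i\in[0,h]$. Then $x_0\le2$. Put
\[
y=(2m)^{2^{n-h}},\qquad z_1=2^y,\qquad z_{i+1}=2^{z_i^{2^n}}.
\]
Since $m\le z_i$, inequality \eqref{eq:rec} gives $x_i\le z_i$ for $i\in[1,h]$. Thus $z_h$ bounds $m$ and the size of every set of colours that we use. Both algorithms therefore run in time $O(z_h^{\,a})$, where $a=2^{cn}$ for some constant $c\ge2$.

We have $a\le2^{a/2}$ and $2^n\le a/2$, so $z_{i+1}^{\,a}=2^{a z_i^{2^n}}\le2^{z_i^a}$. It follows that $z_h^{\,a}\le\exp_h(ay)=T$. \qed

\section{Counting with stacks and path quantifiers}\label{sec:count}

We now construct the automata behind all our lower bounds. Their task is to decide whether a finite automaton has a run in which some event occurs exactly $N$ times, for a very large $N$.

From here on, every state that we create has an idle loop unless we say otherwise. So every finite run extends to an infinite one, and $EF$ expresses plain reachability. States carry no propositions except those mentioned.

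\begin{defi}[Counting automata]
A \emph{counting automaton} $\m E$ is a finite automaton in which some $\epsilon$-transitions are marked as \emph{ticks}. The language $L_N(\m E)$ consists of the words that have an accepting run with exactly $N$ ticks.
\end{defi}

\begin{defi}[Testers]
A \emph{$k$-tester} for $L\subseteq\Sigma^*$ is an OMPA with a start state $s$, whose stack alphabet contains $\Sigma$ and whose propositions are among $p_1,\dots,p_k$, such that for all $w\in\Sigma^*$,
\[
(s,w,\epsilon,\dots,\epsilon)\models\varphi_k\iff w\in L.
\]
\end{defi}

\begin{thm}\label{thm:tester}
For all $1\le k\le n$ and $b\ge2$, there is a number
\[
N(k,n,b)\ \ge\ \exp_{k-1}\big(b^{2^{n-k}}-1\big)
\]
with the following property. For every counting automaton $\m E$ over an alphabet $\Sigma$, there is a $k$-tester with $n$ stacks for $\Sigma^*\setminus L_{N(k,n,b)}(\m E)$. It has size $O(|\m E|\,b\,n^{c})$ for an absolute constant $c$, and it can be built in time polynomial in $|\m E|$, $b$ and $n$.
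\end{thm}

We prove the theorem by induction on $k$. The basis uses $n-k+1$ stacks, and each step uses one more.

\subsection{One path quantifier}

\begin{lem}\label{lem:base}
Let $r\ge1$, $b\ge2$ and $N=b^{2^{r-1}}-1$. For every counting automaton $\m E$ over $\Sigma$, one can build a $1$-tester with $r$ stacks for $\Sigma^*\setminus L_N(\m E)$, of size $O(|\m E|\,b\,r^{c})$ for an absolute constant $c$, in time polynomial in this bound.
\end{lem}

The tester uses a counter with $2^{r-1}$ digits in base $b$, although its control holds only one digit at a time. At each tick it writes down one instruction for every digit. It executes the instructions for one digit at once, and sends the others to later stacks. Whenever it later reads such a list of instructions, it again handles one digit and forwards the rest. Forwarding reverses a list, so we choose an encoding that is invariant under reversal.

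\begin{proof}
{\bf Digits:}
A digit holds a value in $[0,b-1]$, and there are three \emph{actions}. The action $\inc$ adds one and requires a value below $b-1$. The action $\res$ sets the value to $0$ and requires the value $b-1$. The action $\nop$ does nothing. A sequence of actions is \emph{complete} if it can be executed from $0$ and ends at $b-1$. This means that, with $\nop$ erased, it belongs to $\inc^{b-1}(\res\,\inc^{b-1})^*$. So a sequence is complete if and only if its mirror image is.

\medskip\noindent
{\bf Messages:}
We use brackets $\br2,\dots,\br r$. For $i\in[1,r]$, an \emph{$i$-message} is a possibly empty concatenation of \emph{items}. An item is either an action, or a word $\br j\,v\,\br j$ where $j>i$ and $v$ is a $j$-message. Since a $j$-message contains no bracket $\br j$, the decomposition into items is unique.

For an $i$-message $u$, let $\own(u)$ be the sequence of its items that are actions. For $j>i$, let $u\dn j$ be the concatenation of the words $v$ over all items $\br j\,v\,\br j$ of $u$. This is a $j$-message. An \emph{address} for $u$ is a possibly empty sequence $A=(j_1<\dots<j_t)$ in $[i+1,r]$, and we put
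\[
u_A=\own(u\dn j_1\cdots\dn j_t).
\]
We call $u$ \emph{valid} if all the sequences $u_A$ are complete. Equivalently, $\own(u)$ is complete and all the messages $u\dn j$ are valid. We have $(uv)_A=u_Av_A$ and $(u^R)_A=(u_A)^R$. In particular, $u$ is valid if and only if $u^R$ is.

\medskip\noindent
{\bf Increments:}
Consider the grammar with the rules
\[
X_i\ \to\ \star\ \ \br{i+1}\,X_{i+1}\,\br{i+1}\ \cdots\ \br r\,X_r\,\br r\qquad(i\in[1,r]).
\]
The symbol $X_1$ derives a single word. It has one star for each of the $2^{r-1}$ addresses in $[2,r]$. An \emph{increment} is a $1$-message obtained from this word by replacing the stars with actions that form, from left to right, a word of $\res^*\,\inc\,\nop^*$.

Give each address a digit, and read these digits as a number in base $b$, with the leftmost star least significant. If an increment can be executed on this number, it adds one to it. On every number below $N$, some increment can be executed. A concatenation of increments is valid exactly when it can be executed from $0$ and leads to $N$. Therefore
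\begin{equation}\label{eq:valid}
\text{some concatenation of $t$ increments is valid}\iff t=N.
\end{equation}

\medskip\noindent
{\bf The dispatcher:}
The tester contains a finite control that processes an $i$-message $u$ letter by letter. It starts by pushing a separator $\$$ on every stack $j>i$ and setting its digit to $0$. It executes each item that is an action on its digit, and blocks if this is impossible. On an opening bracket $\br j$, it pushes the letters strictly between this bracket and the next $\br j$ on stack $j$. At the end of $u$, it checks that its digit is $b-1$. So it succeeds if and only if $\own(u)$ is complete, and it has then pushed $(u\dn j)^R\,\$$ on each stack $j>i$.

\medskip\noindent
{\bf The tester:}
In a first stage, the tester simulates $\m E$ while popping $w$ from stack~1. At each tick it produces an arbitrary increment. To do so, it pushes $X_1$ above a marker on stack~1 and carries out the leftmost derivation there. It chooses an action for each star, using one bit of control to enforce the pattern $\res^*\,\inc\,\nop^*$. On popping the marker it resumes the simulation of $\m E$. The letters of all the increments are fed to the dispatcher as one $1$-message $u$. The stage may end when stack~1 is empty, $\m E$ is in a final state, and the dispatcher succeeds.

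In a second stage, the tester repeatedly pops the first non-empty stack, say stack $i$, down to and including the next $\$$. It feeds the letters before the $\$$ to the dispatcher as an $i$-message. These pops are legal, because the dispatcher pushes only on stacks after $i$. When all stacks are empty, the tester enters a state labelled $p_1$.

Each round of the second stage checks that $\own(v)$ is complete for one stored message $v$, and replaces $v$ by the messages $(v\dn j)^R$ on later stacks. There are therefore finitely many rounds. Since validity is invariant under reversal, all the checks of the dispatcher succeed if and only if $u$ is valid. By \eqref{eq:valid}, the state labelled $p_1$ is reachable if and only if $w\in L_N(\m E)$.

A state of the tester consists of a state of $\m E$, one digit, and auxiliary data with polynomially many values in $r$. The stack alphabet has $O(r)$ symbols besides $\Sigma$. The bounds on size and time follow.
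\end{proof}

\subsection{One more path quantifier and one more stack}

A tester for a single word can serve as a yardstick. Let $\Theta=\{0,1,\#\}$.

\begin{lem}\label{lem:step}
Let $\m T$ be a $k$-tester with $n$ stacks for a language $\{y\}\subseteq\Theta^*$. For every counting automaton $\m E$ over $\Sigma$, one can build in polynomial time a $(k+1)$-tester with $n+1$ stacks for $\Sigma^*\setminus L_{|y|}(\m E)$, of size $|\m T|+O(|\m E|)$.
\end{lem}

\begin{proof}
The new tester simulates $\m E$ while popping $w$ from stack~1. At each tick it pushes an arbitrary letter of $\Theta$ on stack~2. When stack~1 is empty and $\m E$ is in a final state, it may enter a fresh state $s'$ labelled $p_{k+1}$. From $s'$ it moves to the start state of $\m T$, which works on the stacks $2,\dots,n+1$.

The reachable configurations labelled $p_{k+1}$ are those of the form $(s',\epsilon,v,\epsilon,\dots,\epsilon)$, where $v\in\Theta^*$ is any word such that $w\in L_{|v|}(\m E)$. Since $s'$ is not labelled $p_k$, such a configuration satisfies $\varphi_k$ exactly when its successor in $\m T$ does, that is, when $v=y$. So $\varphi_{k+1}$ fails at the start if and only if $w\in L_{|y|}(\m E)$.
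\end{proof}

To iterate this lemma, we need counting automata that detect errors in a word. Suppose that the alphabet is split into data letters and delimiters, and call a maximal non-empty factor of data letters a \emph{block}. Each of the following tests can be made by a counting automaton that does not depend on $N$. The same holds for a finite disjunction of them.
\begin{itemize}
\item[(T1)] \emph{The word has a given regular property.} Check the property, and tick any number of times.
\item[(T2)] \emph{A chosen block has length different from $N$.} Either tick once per letter of the block and then at least once more, or tick once per letter of a proper prefix of the block.
\item[(T3)] \emph{Two chosen positions, in two distinct blocks of length $N$, have the same index.} Let the indices be $i$ and $i'$. Tick on the letters of index greater than $i$ in the one block, and on the letters of index at most $i'$ in the other. This makes $N-i+i'$ ticks. The test also works if a block is indexed from right to left.
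\end{itemize}
In (T2) and (T3), the choice is nondeterministic and may be subject to any regular condition on the word with the chosen positions marked. We always use (T3) in disjunction with (T2) for the blocks concerned, so its behaviour on blocks of the wrong length does not matter.

For $N\ge1$, let
\[
y_N=\#\beta_0\#\beta_1\#\cdots\#\beta_{2^N-1}\#,
\]
where $\beta_j$ is the $N$-bit binary notation of $j$, least significant bit first. We have $|y_N|>2^N$.

\begin{lem}\label{lem:yard}
There is a counting automaton $\m Y$ such that $\Theta^*\setminus L_N(\m Y)=\{y_N\}$ for every $N\ge1$.
\end{lem}

\begin{proof}
A word differs from $y_N$ if and only if it has one of the following errors.
\begin{itemize}
\item It is not in $\#0^+(\#\{0,1\}^+)^*\#1^+\#$, or a block other than the last one is in $1^+$.
\item Some block has length different from $N$.
\item For some consecutive blocks $\beta,\beta'$ of length $N$ and some index $i$, the rule for binary increment fails. This rule says that $\beta'(i)\ne\beta(i)$ exactly when $\beta(j)=1$ for all $j<i$.
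\end{itemize}
These are instances of (T1), (T2) and (T3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
{\bf Basis.} For $k=1$, put $N(1,n,b)=b^{2^{n-1}}-1$ and apply Lemma~\ref{lem:base}.

\smallskip\noindent
{\bf Step.} For $k>1$, let $N'=N(k-1,n-1,b)$. The induction hypothesis, applied to $\m Y$, gives a $(k-1)$-tester with $n-1$ stacks for $\{y_{N'}\}$. Put $N(k,n,b)=|y_{N'}|>2^{N'}$ and apply Lemma~\ref{lem:step}.

For $k>1$, the whole construction uses Lemma~\ref{lem:base} once with $\m Y$, then Lemma~\ref{lem:step} $k-2$ times with $\m Y$, and finally Lemma~\ref{lem:step} once with $\m E$. This gives the bounds on size and time.
\end{proof}

\section{Branching-time global model-checking}

We can now determine the size of the automata that global model-checking has to produce.

\begin{thm}\label{thm:size}
Fix $1\le k\le n$.
\begin{enumerate}
\item Let $\varphi$ be a fixed CTL$^*$ formula of depth $k$. For every $n$-OMPA $\m M$, the set $\Sat_{\m M}(\varphi)$ is accepted by an $\m M$-automaton of size $\exp_k(O(|\m M|^{2^{n-k}}))$, which can be constructed within the same time bound.
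\item For every $b\ge2$, there is an $n$-OMPA $\m M$ of size $O(b)$ such that every $\m M$-automaton for $\Sat_{\m M}(\varphi_k)$ has more than $\exp_k(b^{2^{n-k}}-1)$ states.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (1) is a case of Theorem~\ref{thm:upper}(1).

For (2), let $N=N(k,n,b)$, and let $\m M$ be the $k$-tester for $\{y_N\}$ given by Theorem~\ref{thm:tester} and Lemma~\ref{lem:yard}. Let $s$ be its start state, and let $\m A$ be an $\m M$-automaton for $\Sat_{\m M}(\varphi_k)$. For $w\in\Theta^*$, the automaton $\m A$ accepts $w\bot^n$ from $s$ if and only if $w=y_N$. Suppose that $\m A$ has at most $|y_N|$ states. Then an accepting run on $y_N\bot^n$ is in the same state after two different prefixes of $y_N$. Removing the factor between them gives a shorter accepted word of the form $w\bot^n$, a contradiction. It remains to note that $|y_N|>2^N\ge\exp_k(b^{2^{n-k}}-1)$.
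\end{proof}

The tower stops growing at depth $n$. By Theorem~\ref{thm:upper}, every fixed formula of larger depth has an automaton of size $\exp_n(O(|\m M|))$, and $\varphi_n$ already attains this bound.

The case $k=1$ concerns linear time, because $\varphi_1$ says that all runs satisfy $G\,\neg p_1$. The configurations that violate this property always have an automaton of size $|\m M|^{2^{O(n)}}$ \cite[Theorem~6.3]{Ati12}. Taking $b=2$ in the proof above, with the size bound of Theorem~\ref{thm:tester}, shows that no such bound holds for the configurations that satisfy it.

\begin{cor}\label{cor:ltl}
For every $n\ge1$, there is an $n$-OMPA $\m M$ of size polynomial in $n$ such that every $\m M$-automaton for the configurations all of whose infinite runs satisfy $G\,\neg p_1$ has more than $2^{2^{2^{n-1}}-1}$ states.
\end{cor}

\section{The complexity of model-checking}

The lower bounds of the previous section concern one representation of sets of configurations. In this section we prove lower bounds for the decision problem, which apply to every algorithm.

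\begin{thm}\label{thm:time}
Fix $1\le k\le n$.
\begin{enumerate}
\item For every fixed CTL$^*$ formula of depth $k+1$, model-checking an $n$-OMPA $\m M$ takes time $\exp_k(O(|\m M|^{2^{n-k}}))$.
\item There are a CTL formula $\psi_{k+1}$ of depth $k+1$ and a constant $\eta>0$ such that no deterministic Turing machine model-checks $\psi_{k+1}$ on $n$-OMPA in time $O(\exp_k(\eta\,|\m M|^{2^{n-k}}))$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:classes}
Fix $d\ge2$, and consider model-checking for formulas of depth $d$.
\begin{enumerate}
\item For CTL and a fixed number $n$ of stacks, the problem is $\min(d-1,n)$-EXPTIME-complete. It is hard for a fixed formula, which can be taken to be $\varphi_d$ if $d\le n$.
\item For CTL$^*$ and a fixed number $n$ of stacks, with the formula part of the input, the problem is $\min(d,n+1)$-EXPTIME-complete.
\item If the number of stacks is part of the input, the problem is $(d+1)$-EXPTIME-complete for CTL$^*$, for CTL, and for the fixed formula $\varphi_d$.
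\end{enumerate}
With $n$ fixed and no bound on the depth, the problem is $n$-EXPTIME-complete for CTL and $(n+1)$-EXPTIME-complete for CTL$^*$.
\end{thm}

The lower bounds come from one simulation. The outermost path quantifier guesses a computation tree of an alternating machine, and a tester verifies its steps.

\subsection{Simulation of an alternating machine}

With fresh propositions $\mathit{gen}$, $\mathit{chk}$ and $\mathit{fin}$, let
\[
\psi_{k+1}=E\big[(\mathit{chk}\to\varphi_k')\ U\ \mathit{fin}\big],\qquad\text{where}\quad \varphi'_k=\neg E\big[\neg\mathit{gen}\ U\ (p_k\wedge\varphi_{k-1})\big].
\]

\begin{lem}\label{lem:atm}
Fix an alternating machine $\m Z$. Let $1\le k\le n$ and $b\ge2$, and let $x$ be an input on which $\m Z$ uses at most $N=N(k,n,b)$ cells, including those of the input. In time polynomial in $|x|$, $b$ and $n$, one can build
\begin{enumerate}
\item an $n$-OMPA with a state $q_0$ such that $(q_0,\epsilon,\dots,\epsilon)\models\psi_{k+1}$ if and only if $\m Z$ accepts $x$;
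\item an $(n+1)$-OMPA with a state $q_0$ such that $(q_0,\epsilon,\dots,\epsilon)\not\models\varphi_{k+1}$ if and only if $\m Z$ accepts $x$.
\end{enumerate}
For fixed $n$, both have size $O(|x|+b)$.
\end{lem}

\begin{proof}
We write configurations of $\m Z$ as words of length $N$ over an alphabet $\Omega$, with the state attached to the scanned cell. The $i$-th letter of $\nxt_e(u)$ is a fixed function of $e$, $u(i-1)$, $u(i)$ and $u(i+1)$, with a dummy letter outside the word. Extending this function arbitrarily defines $\nxt_e$ on all of $\Omega^N$.

We use the delimiters $\#_0$, $\#_1$ and $\mk$. A \emph{step} is a word
\[
v'\,\#_{e'}\ v\,\#_e\ \mk\ u\,\#_{e''}
\]
where $u\in\Omega^N$, $v=\nxt_e(u)$, $v'=\nxt_{e'}(u)$, and $e\neq e'$ if $u$ contains a universal state. In a step, if $u$ is a configuration and $v$ and $v'$ are successful, then $u$ is successful. A \emph{mirrored step} is the same word with $u^R$ written in place of $u$.

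Let $L_{\mathrm{top}}$ be the set of words that begin with a step, and let $L_{\mathrm{all}}$ be the set of concatenations of mirrored steps. Membership in either language can fail in three ways. The word may have the wrong format, which includes the condition on $e$ and $e'$. A block of a purported step may have the wrong length. Or a letter of $v$ or $v'$ may disagree with the letters of $u$ around the same index. These errors are instances of (T1), (T2) and (T3). So each language is the complement of $L_N(\m E)$ for a counting automaton $\m E$ that depends only on $\m Z$. By Theorem~\ref{thm:tester}, each has a $k$-tester with $n$ stacks.

\medskip\noindent
{\bf The first automaton:}
It consists of a \emph{generator}, which uses only stack~1, and the tester for $L_{\mathrm{top}}$. From $q_0$, the generator pushes $u_0\#_0$, where $u_0$ is the initial configuration on $x$ with any number of trailing blanks. This takes $O(|x|)$ states and transitions. It then repeats the following moves in any order.
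\begin{itemize}
\item[(G1)] Pop a word $u\,\#_e$, where $u\in\Omega^+$ contains an accepting state.
\item[(G2)] Pop a word $\mk\,u\,\#_e$, where $u\in\Omega^+$.
\item[(G3)] Push an arbitrary word $v'\,\#_{e'}\,v\,\#_e\,\mk$ with $v,v'\in\Omega^+$, and pass through a \emph{check state}.
\end{itemize}
Between two moves, if the stack is empty, it may enter a state labelled $\mathit{fin}$. The check state is labelled $\mathit{chk}$, and all other states of the generator are labelled $\mathit{gen}$. The check state also has a transition to the start state of the tester, from which there is no return.

A run from the check state that avoids $\mathit{gen}$ can only idle or enter the tester. So $\varphi'_k$ holds in the check state if and only if the content of stack~1 is in $L_{\mathrm{top}}$. Thus $\psi_{k+1}$ holds initially if and only if the generator can empty its stack in such a way that the stack begins with a step after every move (G3). We show that this is possible exactly when $\m Z$ accepts $x$.

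Suppose that $\m Z$ accepts $x$, and choose $u_0$ of length $N$. We claim that $u\,\#_e$ can be removed from the top of the stack whenever $u$ is a successful configuration reachable from $u_0$. The proof is by induction on the definition of success. If $u$ is accepting, use (G1). Otherwise use (G3) with both successors if $u$ is universal, and with two copies of the successor witnessing success if $u$ is existential. Remove the two new blocks by the induction hypothesis, and finish with (G2).

Conversely, take such a run of the generator. Its first move is (G3), as the initial state of $\m Z$ is not accepting. So $|u_0|=N$, and every block that is pushed is a configuration reachable from $u_0$. Call a block on the stack \emph{pending} if it is not immediately preceded by $\mk$. Going backwards from the empty stack, we see that all pending blocks are successful. Indeed, undoing (G1) adds an accepting block, and undoing (G2) adds no pending block. Undoing (G3) replaces the pending blocks $v$ and $v'$ of a step by its block $u$. Hence $u_0$ is successful.

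\medskip\noindent
{\bf The second automaton:}
Here the generator records its steps on stack~2, and they are all tested at the end. We keep the initial push and (G1), and replace (G2) and (G3) by one move.
\begin{itemize}
\item[(G4)] Push $\#_0$ on stack~2. Pop a word $u\,\#_{e''}$ from stack~1, pushing the letters of $u$ on stack~2. Push $\mk$ on stack~2. Then push one arbitrary word $v'\,\#_{e'}\,v\,\#_e$, with $v,v'\in\Omega^+$, on both stacks.
\end{itemize}
This move adds $v'\,\#_{e'}\,v\,\#_e\,\mk\,u^R\,\#_0$ to stack~2. Between two moves, if stack~1 is empty, the generator may enter a state labelled $p_{k+1}$. From there it moves to the tester for $L_{\mathrm{all}}$, which works on the stacks $2,\dots,n+1$.

So $\varphi_{k+1}$ fails initially if and only if stack~1 can be emptied in such a way that every move (G4) records a mirrored step. The two inductions above apply again, with every block of stack~1 pending. They show that this is possible exactly when $\m Z$ accepts $x$.
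\end{proof}

\subsection{Counting with a path formula}

When a CTL$^*$ formula is part of the input, the formula itself can count the ticks. This gains one exponential without using a stack.

\begin{lem}\label{lem:star}
Fix an alternating machine $\m Z$ and $k\ge1$. Let $b\ge1$, and let $x$ be an input on which $\m Z$ uses at most $\exp_k(b)$ cells, including those of the input. In time polynomial in $|x|$ and $b$, one can build a $k$-OMPA with a state $q_0$ and a CTL$^*$ formula of depth $k+1$ that holds at $(q_0,\epsilon,\dots,\epsilon)$ if and only if $\m Z$ accepts $x$.
\end{lem}

\begin{proof}
We replace the automaton of Lemma~\ref{lem:base} by the following one-stack automaton. It simulates $\m E$ while popping $w$. If the stack is empty and $\m E$ is in a final state, it may enter a state labelled $p_1$, where it stays. At each tick it passes through a state labelled $\mathit{tick}$, and then through $b$ states, each labelled $\mathit{bit}$ or not by a nondeterministic choice. These states have no idle loop, but they can always move on. Each tick thus displays a $b$-bit number.

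For $i\in[1,b]$, write $a_i=X^i\,\mathit{bit}$. Put $\mathit{ones}_i=\bigwedge_{j\le i}a_j$ and $\mathit{first}(\theta)=\neg\mathit{tick}\ U\ (\mathit{tick}\wedge\theta)$. Let $\chi_b$ be the conjunction of
\begin{gather*}
\mathit{first}\Big(\bigwedge_{i}\neg a_i\Big),\qquad
G\big(\mathit{tick}\to(\mathit{ones}_b\leftrightarrow\neg XF\,\mathit{tick})\big),\\
G\Big((\mathit{tick}\wedge\neg\mathit{ones}_b)\to\bigwedge_{i}\big(X\,\mathit{first}(a_i)\leftrightarrow\neg(a_i\leftrightarrow\mathit{ones}_{i-1})\big)\Big).
\end{gather*}
This LTL formula has size polynomial in $b$. It says that the displayed numbers are exactly $0,1,\dots,2^b-1$, in this order. So $\neg E(\chi_b\wedge F\,p_1)$ holds at the start if and only if $w\notin L_{2^b}(\m E)$.

Now add $\chi_b$ as a conjunct under the innermost path quantifier of each formula $\varphi_j$ with $j\ge1$, and of $\psi_{k+1}$. The depths do not change. The truth of $\chi_b$ on a run is not affected by a finite prefix without $\mathit{tick}$. So the proofs of Lemma~\ref{lem:step} and Lemma~\ref{lem:atm}(1) apply to the modified formulas. As in the proof of Theorem~\ref{thm:tester}, $k-1$ applications of Lemma~\ref{lem:step} give testers with $k$ stacks that count to some $N\ge\exp_{k-1}(2^b)=\exp_k(b)$. The first construction of Lemma~\ref{lem:atm} completes the reduction.
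\end{proof}

\subsection{Proofs of the complexity bounds}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Statement (1) is a case of Theorem~\ref{thm:upper}(2).

For (2), let $K=2^{n-k}$ and $S(t)=\exp_{k-1}(t^K)$. By the deterministic time hierarchy theorem, some language $L$ is decidable in time $O(2^{2S(t)})$ but not in time $O(2^{S(t)})$. It is accepted by an alternating machine in space $c\,S(t)$, for some integer $c\ge1$. For an input of length $t\ge1$, take $b=(c+1)t$. Then
\[
N(k,n,b)\ge\exp_{k-1}(c\,t^K)\ge c\,S(t).
\]
So Lemma~\ref{lem:atm}(1) reduces $L$, in polynomial time, to model-checking $\psi_{k+1}$ on an $n$-OMPA of size at most $Ct$, for a constant $C$. Put $\eta=C^{-K}$. A machine with the stated running time would decide $L$ in time $O(\exp_k(t^K))=O(2^{S(t)})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
{\bf Upper bounds.}
Apply Theorem~\ref{thm:upper}(2) with $k=d-1$, so that $h=\min(d-1,n)$. For fixed $n$, the argument of $\exp_h$ in $T$ is polynomial in the input for CTL, and singly exponential for CTL$^*$. This gives $h$-EXPTIME and $(h+1)$-EXPTIME. Since $h\le n$, it also gives the bounds for unrestricted depth. If $n$ is part of the input, the argument is at most doubly exponential and $h\le d-1$. This gives $(d+1)$-EXPTIME.

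\medskip\noindent
{\bf Lower bounds.}
For $j\ge1$, every language in $j$-EXPTIME is accepted by an alternating machine in space $\exp_{j-1}(P(|x|))$ for some polynomial $P$, and the class is closed under complement. We may always add unused stacks at the end, and raise the depth of a formula by a valid conjunct.

For (1), let $k=\min(d-1,n)$ and $b=P(|x|)+1$. Then $N(k,k,b)\ge\exp_{k-1}(P(|x|))$. Lemma~\ref{lem:atm}(1) gives $k$-EXPTIME-hardness for $\psi_{k+1}$ with $k$ stacks. If $d\le n$, then $k+1=d$, and Lemma~\ref{lem:atm}(2) gives the same for $\varphi_d$ with $d$ stacks.

For (2), take the same $k$ and $b=P(|x|)$. Lemma~\ref{lem:star} gives $(k+1)$-EXPTIME-hardness, and $k+1=\min(d,n+1)$. The lower bounds for unrestricted depth are the cases $d=n+1$ of (1) and (2).

For (3), let $k=d-1$, $b=2$ and $n=k+P(|x|)+1$. Then
\[
N(k,n,2)\ge\exp_{k-1}\big(2^{2^{P(|x|)+1}}-1\big)\ge\exp_{k+1}(P(|x|)).
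\]
The construction of Lemma~\ref{lem:atm}(2) takes time polynomial in $n$. So model-checking $\varphi_d$ is hard for $(k+2)$-EXPTIME, which is $(d+1)$-EXPTIME.
\end{proof}

\section{Conclusion}

We have shown that removing stacks one at a time, as in \cite{Ati12}, extends to global model-checking of CTL$^*$, and that the resulting bounds are optimal. For fixed $1\le k\le n$ and fixed formulas, the worst-case automaton size at depth $k$ and the worst-case time at depth $k+1$ are both $\exp_k(\Theta(|\m M|^{2^{n-k}}))$. With an unbounded number of stacks, doubly exponential time suffices at depth one and at no larger depth.

Two questions are not settled here. For formulas that use only $EF$, and $n$ fixed, we have determined the complexity class up to depth $n$ but not beyond. Also, Theorem~\ref{thm:time} starts at depth two, so it does not give the optimal degree of the polynomial for reachability with a fixed number of stacks.

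\end{document}
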